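# On the consistency of the cutoff method for support vector machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The Receiver Operating Characteristic (ROC) curve of a support vector machine (SVM) is usually drawn by thresholding its fitted score. We study whether this curve converges to the optimal ROC curve. A population-level analysis cannot decide the question, because the limiting score takes only the values $\pm1$ and the ranking is made by the vanishing deviations from them. We analyze these deviations for radial kernels, over a range of regularization that contains the classical one, and obtain a necessary and sufficient condition: the ROC curve can be made consistent if and only if the spectral tail of the kernel is slowly varying. Such kernels are continuous but not Hölder continuous. For them, a second-order expansion shows that the hinge-loss score determines the class probability through an explicit monotone link. For the Gaussian, Laplace and Matérn kernels, by contrast, the ROC curve is inconsistent on every nondegenerate distribution, and no monotone recalibration repairs it. In the Gaussian case we compute a suboptimal point through which the limiting curve passes.

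## 1 Introduction

When the two types of classification error have different costs, one wants a family of classifiers with the best trade-off between false positive rate (FPR) and true positive rate (TPR). The most common construction, the *cutoff method*, fits one score and varies its threshold. Liu and Zhu [2022] showed that, at the population level and over all measurable scores, this method recovers the optimal ROC curve if the surrogate loss is differentiable, strictly decreasing and strictly convex. The hinge loss has none of these properties, and they advised against using the cutoff method with the SVM. Yet the cutoff kernel SVM is among the best methods in their simulations. Platt scaling [Platt, 1999] and isotonic calibration [Zadrozny and Elkan, 2002] also presuppose that SVM scores are correctly ordered.

The population theory does not resolve this conflict. Let $\eta(x)=\mathbb P(Y=1\mid X=x)$. The population minimizer of the hinge risk is $\mathrm{Sign}(2\eta-1)$ [Lin, 2002], which ties all points on the same side of the decision boundary. But an ROC curve is invariant under increasing transformations of the score. It therefore depends on how the *fitted* score breaks these ties, however small the deviations are.

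In this article we show that the outcome is decided by the behavior of the kernel at the origin. Call a kernel *rough* if the tail of its spectral measure is slowly varying. With a rough kernel and suitable tuning, the distance from the score to $\pm1$ is asymptotically proportional to the odds of the less likely label, and the cutoff method is consistent. With any other kernel, there is one distribution on which every admissible tuning fails. For the Gaussian, Laplace and Matérn kernels, failure occurs on all nondegenerate distributions.

The closest earlier work concerns sparseness. Steinwart [2003a,b] analyzed the dual variables of the SVM and found the limiting fraction of support vectors for the Gaussian kernel. Our Lemma S4 is a localized form of his counting argument, and Theorem 4 is an out-of-sample counterpart of his Gaussian result. Bartlett and Tewari [2007] showed that class probabilities cannot be read from the limiting score where the loss has a kink. This leaves open links that sharpen with the sample size, and hence leaves open the ROC curve. The known positive results change the setting: Agarwal [2014] uses strongly proper losses, Wang et al. [2008] refit the SVM for many class weights, and Fraiman and Fraiman [2026] assume that the limiting score has a continuous distribution.

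We also borrow several ideas. Adding a diagonal to the kernel matrix is known to smooth the margin constraints [Cristianini and Shawe-Taylor, 2000]. Slow spectral decay is known to act like such a diagonal in benign overfitting [Bartlett et al., 2020; Hsu et al., 2021; Haas et al., 2023]. Lemma S5 is a one-sided relative of the leave-one-out formulas of Opper and Winther [2000] and Vapnik and Chapelle [2000]. Small balls around the training points were used by Rakhlin and Zhai [2019] to prove that Laplace interpolation is inconsistent. To our knowledge, ROC consistency of the fitted SVM score has not been characterized before.

Section 2 gives the setting, Section 3 states the results, and Section 4 discusses their scope. Supporting lemmas and proofs are in Appendices A and B.

## 2 The ROC curve of a support vector machine

Let $(X,Y)\in\mathbb R^d\times\{-1,1\}$ have distribution $\mathbb P$, and let $p^\pm=\mathbb P(Y=\pm1)$. Throughout, $X$ has a bounded density $p_X$ with bounded support. As in Theorems 4 and 5 of Liu and Zhu [2022], $\eta(X)$ has a continuous distribution. The optimal ROC curve is then $\{z_w:w\in[0,1]\}$, where $z_w$ is the FPR-TPR pair of the classifier with positive region $\{\eta>w\}$.

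We consider kernels of the form
$$k(x)=\int_{\mathbb R^d}e^{i\omega^\top x}\varphi(|\omega|)\,d\omega,\qquad k(0)=1,$$
where $\varphi$ is positive and nonincreasing. This covers every scale mixture of Gaussian kernels, including the Laplace, Matérn and rational quadratic kernels. Define
$$\tau(N)=\int_{|\omega|>N}\varphi(|\omega|)\,d\omega,\qquad m(r)=\int\min(1,r^2|\omega|^2)\,\varphi(|\omega|)\,d\omega .$$
The function $m$ plays the role of a modulus of continuity, and $m(r)\to0$ as $r\to0$.

For a bandwidth $\sigma_n\le1$, let $k_n=k(\cdot/\sigma_n)$, and let $\mathcal H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$. Given an i.i.d. sample and a cost $C_n>0$, the SVM score is $f_n=f^0_n+b_n$, where $(f^0_n,b_n)$ minimizes
$$\frac12\|f^0\|^2+C_n\sum_{i=1}^n\big(1-Y_i(f^0(X_i)+b)\big)_+ .$$
All results hold both with a free offset $b$ and with $b=0$. Let $\hat\gamma_n$ be the set of true FPR-TPR pairs of the regions $\{f_n>t\}$ and $\{f_n\ge t\}$, for $t\in[-\infty,\infty]$.

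**Definition 1** *(ROC consistency) The SVM is ROC-consistent for $\mathbb P$ if $\sup_w\mathrm{dist}(z_w,\hat\gamma_n)\to0$ in probability.*

**Definition 2** *(Admissible tuning) A sequence $(\sigma_n,C_n)$ is admissible if*
$$n\sigma_n^d\to\infty,\qquad nC_n\sigma_n^d\to\infty,\qquad C_n\,m(n^{-1/d}/\sigma_n)\to0 .$$

The second condition makes the regularization vanish, and the third prevents interpolation of label noise. With a fixed bandwidth, every bounded sequence with $nC_n\to\infty$ is admissible. In terms of $\lambda_n=1/(2nC_n)$, this includes the classical range $\lambda_n\to0$, $n\lambda_n\to\infty$.

**Definition 3** *(Rough kernel) The kernel is rough if $\tau$ is slowly varying, that is, $\tau(2N)/\tau(N)\to1$ as $N\to\infty$.*

A Hölder continuous kernel is not rough, since the truncation inequality for characteristic functions makes $\tau$ decay polynomially. An example of a rough kernel is
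$$k(x)=1-\frac1{1+\log(1+|x|^{-2})}.\tag{1}$$
Indeed, $1+\log(1+1/t)$ is a Stieltjes function, so its reciprocal is a Bernstein function [Schilling et al., 2012, Theorem 7.3]. Hence (1) is a scale mixture of Gaussian kernels. Karamata's Tauberian theorem [Bingham et al., 1987] then gives $\tau(N)\sim1/(2\log N)$.

## 3 Consistency of the cutoff method

Our main result is the following characterization.

**Theorem 1** *Let $\sigma_n=1$. The following are equivalent.*

*(i) The kernel is rough.*

*(ii) Some admissible $C_n$ makes the SVM ROC-consistent for every $\mathbb P$ with Lipschitz $\eta$.*

*(iii) For every $\mathbb P$ with Lipschitz $\eta$, some admissible $C_n$, possibly depending on $\mathbb P$, makes the SVM ROC-consistent.*

The next two subsections give more precise forms of the two directions.

### 3.1 Rough kernels

Denote the odds of the less likely label by
$$\nu(x)=\frac{\min(\eta(x),1-\eta(x))}{\max(\eta(x),1-\eta(x))}.$$
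For $0<h\le1$, define a ramp and a nondecreasing link function by
$$a_h(t)=\min\Big(1,\frac{(1-t)_+}h\Big),\qquad \pi_h(t)=\frac{a_h(-t)}{a_h(t)+a_h(-t)} .$$

**Theorem 2** *Let $k$ be rough, $\sigma_n=1$ and $h_n=C_n\tau(n^{1/d})\le1$. Suppose that some sequence $M_n$ satisfies*
$$M_nh_n^2\to\infty,\qquad \tau(n^{1/d}/M_n)\sim\tau(n^{1/d}),\qquad nh_n^2\varphi(M_n)\to\infty.\tag{2}$$
*If $\eta$ is Lipschitz, or if $h_n$ is constant and $\eta$ is arbitrary, then for an independent test point $X$,*
$$f_n(X)=\mathrm{Sign}(2\eta(X)-1)\,\big(1-h_n\nu(X)\big)+o_P(h_n).\tag{3}$$
*Moreover, $\mathbb E|\pi_{h_n}(f_n(X))-\eta(X)|\to0$, and the SVM is ROC-consistent.*

Condition (2) holds for every rough kernel if $M_n\to\infty$ slowly enough and $h_n$ is either constant or equal to $M_n^{-1/3}$. The first choice gives consistency with no smoothness assumption. The second is admissible. Under it the score converges to $\mathrm{Sign}(2\eta-1)$, as the population theory predicts, and still recovers the whole optimal ROC curve.

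For the kernel (1) and Lipschitz $\eta$, any fixed cost $C_n=C$ works. To see this, take $M_n=\log^3n$ and use $\varphi(M)\ge(\tau(M)-\tau(M^2))/\mathrm{vol}\{|\omega|\le M^2\}$.

### 3.2 Kernels that are not rough

**Theorem 3** *Suppose that $k$ is not rough. There exist $\mathbb P$ with Lipschitz $\eta$, $w\in(0,1)$ and $\epsilon_0>0$ such that, for $\sigma_n=1$ and every admissible $C_n$,*
$$\limsup_n\ \mathbb P\big(\mathrm{dist}(z_w,\mathrm{conv}\,\hat\gamma_n)\ge\epsilon_0\big)\ge1/2 .$$
*If $\limsup_N\tau(2N)/\tau(N)<1$, the same holds for every admissible $(\sigma_n,C_n)$.*

The proof shows why slow variation is the dividing line. The deviation of the score from $1$ is governed by the spectral tail at the *local* sampling rate. Unless $\tau$ is slowly varying, a densely sampled region can outrank a sparsely sampled one in which the positive label is more likely.

### 3.3 Gaussian, Laplace and Matérn kernels

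For the usual kernels, no special distribution is needed.

**Theorem 4** *Let $k(x)=e^{-|x|^2/2}$, and let $(\sigma_n,C_n)$ be admissible with $n\sigma_n^{2d}\to\infty$. If $0<\mathbb P(\eta(X)>1/2)<1$, then for every measurable $S$,*
$$\mathbb P_X\big(S\cap\{f_n>1\}\big)\to\mathbb E\Big[\frac{(2\eta(X)-1)_+}{\eta(X)};\,X\in S\Big]\quad\text{in probability},\tag{4}$$
*and the SVM is not ROC-consistent. The same holds for data-dependent $\sigma\in[\sigma_n,1]$ and $C$, provided that $C$ is bounded by a constant and $nC\sigma^d\to\infty$ in probability.*

Thus the cutoff $1$ behaves like a randomized classifier. For example, if $\eta(X)$ is uniform on $[0,1]$, its TPR tends to $1/2$ and its FPR tends to $3/2-2\log2\approx0.114$. The optimal FPR at this TPR is $(1-2^{-1/2})^2\approx0.086$. The SVM raises about a third more false alarms than necessary, even with unlimited data.

**Theorem 5** *Suppose that*
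$$0<\liminf_N\frac{\tau(2N)}{\tau(N)}\le\limsup_N\frac{\tau(2N)}{\tau(N)}<1,$$
*as holds for the Laplace and Matérn kernels. Then for every $\mathbb P$ and every admissible tuning, the SVM is not ROC-consistent.*

If some nondecreasing, possibly data-dependent, transformation of $f_n$ converged to $\eta$ in probability, the SVM would be ROC-consistent. Hence Platt scaling and isotonic calibration are inconsistent in the settings of Theorems 3 to 5.

## 4 Discussion

For the hinge loss, consistency of the cutoff method depends on the kernel and cannot be decided from the population minimizer. Our results justify the caution of Liu and Zhu [2022] for the standard kernels, and show that it does not apply to all kernels.

The characterization is restricted to admissible tunings. In particular, we prove no negative result for the hard-margin SVM. Theorem 2 gives no rate, and we expect convergence for the kernel (1) to be slow, so a smooth loss remains the simplest practical remedy. Other losses with kinks, and the limit of the entire ROC curve for the Gaussian kernel, are left for further research.

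## A Supporting Lemmas

We write $C=C_n$. In the appendices, $\varphi$, $\tau$ and $m$ refer to the rescaled kernel $k_n$. The symbols $\mathbb P_X$ and $\mathbb E_X$ integrate over a test point with the sample held fixed. Let $\mathbb B$ be a centered ball, of radius $R$, containing all points within distance one of the support of $X$. Constants $c$ may change from line to line.

If $v(x)=\int e^{i\omega^\top x}\hat v(\omega)\,d\omega$, then $\|v\|^2=\int|\hat v|^2/\varphi$. Since $\varphi$ is nonincreasing,
$$N^d\varphi(N)\le c\,\big(\tau(N/2)-\tau(N)\big).\tag{S1}$$
Also, $\tau(1/r)\le m(r)$, and $m(Kr)\le K^2m(r)$ for $K\ge1$. Admissibility therefore implies that $C\tau(\theta n^{1/d})\to0$ for every $\theta>0$, and that $C=O(n^2)$.

By duality, $f_n^0=C\sum_i\alpha_iY_ik_n(\cdot-X_i)$, where $\alpha$ is the almost surely unique maximizer of
$$D(a)=\sum_ia_i-\frac C2Q(a),\qquad Q(a)=\int\Big|\sum_ja_jY_je^{i\omega^\top X_j}\Big|^2\varphi(|\omega|)\,d\omega,$$
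over $a\in[0,1]^n$. With an offset there is the extra constraint $\sum_ia_iY_i=0$. The optimality conditions are
$$\alpha_i<1\ \Rightarrow\ Y_if_n(X_i)\ge1,\qquad \alpha_i>0\ \Rightarrow\ Y_if_n(X_i)\le1.\tag{S2}$$

Let $\alpha^\circ(x,y)$ equal $\nu(x)$ if $y$ is the more likely label at $x$, and $1$ otherwise. Write $\alpha_i^\circ=\alpha^\circ(X_i,Y_i)$. Note that $\mathbb E[Y\alpha^\circ(X,Y)\mid X]=0$.

We use two standard facts about polynomials of degree less than $L$.

**(VC)** Boolean combinations of a bounded number of fixed sets and of level sets $\{g>t\}$ of such polynomials form a class of VC dimension $O(L^d)$. Over this class, the expected largest difference between empirical and true probabilities is at most $c\sqrt{L^d/n}$ [Devroye and Lugosi, 2001, Chapters 3 and 4].

**(Remez)** For measurable $E\subseteq\mathbb B$, we have $\sup_{\mathbb B}|g|\le(4d\,\mathrm{vol}\,\mathbb B/\mathrm{vol}\,E)^L\sup_E|g|$ [Brudnyi and Ganzburg, 1973]. Hence $\sup_{\mathbb B}|g-1|\ge1$ implies $\mathbb P_X(|g-1|\le\rho^L)\le c\rho$ for every $\rho>0$.

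**Lemma S1.** *Let $U_-\subseteq\{\eta\le w-\epsilon\}$ and $U_+\subseteq\{\eta\ge w+\epsilon\}$ both have $\mathbb P_X$-measure at least $\epsilon$. If every score on $U_-$ exceeds every score on $U_+$, then $\mathrm{dist}(z_w,\mathrm{conv}\,\hat\gamma_n)\ge\epsilon^2$.*

**Proof of Lemma S1.** An upper level set $U$ of $f_n$ either contains $U_-$ or misses $U_+$. Therefore
$$(1-w)p^+\mathrm{TPR}-wp^-\mathrm{FPR}=\mathbb E_X[\eta-w;\,U]$$
is at least $\epsilon^2$ below its value at $z_w$. This linear function of the FPR-TPR pair is 1-Lipschitz. ∎

The next lemma splits the score into a polynomial, a spike at each training point, and a remainder. Given $N$, let $\mathcal H_>$ be the subspace of functions with spectrum in $\{|\omega|>N\}$. Let $k_>$ be its kernel, so that $k_>(0)=\tau(N)$. Put
$$\mu=(2\pi)^d\|p_X\|_\infty\,n\varphi(N),\qquad \Gamma=16\big(\mu+\sqrt{\mu\tau(N)}\big),\qquad J_N=\sup_{v\in\mathcal H_>,\ \|v\|\le1}\ \sum_i|v(X_i)| .$$

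**Lemma S2.** *We have $\mathbb EJ_N\le\sqrt{n\mu}+2\sqrt{n\tau(N)}$ and*
$$\mathbb E\sup_{q\in[-1,1]^n}\frac1n\sum_i\Big|\sum_{j\ne i}q_jk_>(X_i-X_j)\Big|\le\Gamma.\tag{S3}$$
*For every integer $L\ge1$, we can write $f_n=g+u+\zeta$ on $\mathbb B$. Here $g$ is a polynomial of degree less than $L$, $|\zeta|\le\bar\zeta:=Cn(eRN/L)^L$, and $u=C\sum_j\alpha_jY_jk_>(\cdot-X_j)$ satisfies*
$$\|u\|\le CJ_N,\qquad \mathbb E\,\mathbb E_X|u|\le C\Gamma,\qquad \mathbb E\,\frac1n\sum_i\big|u(X_i)-C\tau(N)\alpha_iY_i\big|\le C\Gamma .$$

**Proof of Lemma S2.** By Plancherel's identity, $n\,\mathbb E_Xv^2\le\mu\|v\|^2$ for $v\in\mathcal H_>$. Let $\varepsilon_i$ be independent random signs. Symmetrization and contraction give
$$\mathbb EJ_N\le\sqrt{n\mu}+2\,\mathbb E\Big\|\sum_i\varepsilon_ik_>(\cdot-X_i)\Big\|\le\sqrt{n\mu}+2\sqrt{n\tau(N)} .$$
For $q\in[-1,1]^n$, the function $u_q=\sum_jq_jk_>(\cdot-X_j)$ has norm at most $J_N$. Hence
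$$\mathbb E\sup_q\mathbb E_X|u_q|\le\mu+2\sqrt{\mu\tau(N)}.\tag{S4}$$

To prove (S3), let $K_{ij}=k_>(X_i-X_j)$, and let $I$ be a uniformly random subset of the indices. For all $q'$ and $q$,
$$\sum_{i\ne j}q_i'q_jK_{ij}=4\,\mathbb E_I\sum_{i\in I,\,j\notin I}q_i'q_jK_{ij}.$$
So $n$ times the left side of (S3) is at most $4\,\mathbb E\sup_q\sum_{i\in I}|\sum_{j\notin I}q_jK_{ij}|$. Condition on $I$ and $(X_j)_{j\notin I}$, and apply symmetrization and contraction again. The last expectation is then at most
$$n\,\mathbb E\sup_q\mathbb E_X|u_q|+2\,\mathbb E\sum_{j\notin I}\Big|\sum_{i\in I}\varepsilon_iK_{ij}\Big|\le n\big(\mu+4\sqrt{\mu\tau(N)}\big),$$
where we used $n\,\mathbb E_Xk_>(X-X_j)^2\le\mu\tau(N)$. This proves (S3). The claims about $u$ follow from $\|u_q\|\le J_N$, (S4) and (S3).

Finally, $f_n-u-b_n$ has spectrum in $\{|\omega|\le N\}$, and its Fourier transform has $L^1$ norm at most $Cn$. Replace $e^{i\omega^\top x}$ by its Taylor polynomial of degree $L-1$. On $\mathbb B$ the resulting error is at most $Cn(RN)^L/L!\le\bar\zeta$. ∎

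**Lemma S3.** *For every $\ell\in(0,1]$ there is a function $\tilde\alpha$ of the sample with $0\le\tilde\alpha_i\le\alpha_i^\circ$ and $\sum_i\tilde\alpha_iY_i=0$, such that for all $\omega$,*
$$\mathbb E\sum_i(\alpha_i^\circ-\tilde\alpha_i)\le c\sqrt{n\ell^{-d}},\qquad \mathbb E\Big|\sum_j\tilde\alpha_jY_je^{i\omega^\top X_j}\Big|^2\le2n\min(1,d\ell^2|\omega|^2).$$

**Proof of Lemma S3.** Mark each index $i$ independently with probability $\alpha_i^\circ$. Given the features and the marks, the marked labels are independent fair signs.

Cover the support by $O(\ell^{-d})$ disjoint cubes of side $\ell$. Consider a cube with $s_+$ marked positives and $s_-$ marked negatives, and let $s=s_++s_-$. Give each marked point with label $y$ the weight $\min(s_+,s_-)/s_y$. Unmarked points get weight zero. The total weight falls short of $s$ by $|s_+-s_-|$, whose conditional mean is at most $\sqrt s$. By the Cauchy–Schwarz inequality, the expected shortfall over all cubes is at most $c\sqrt{n\ell^{-d}}$.

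Given the features and the marks, the signed weights $q_j$ of the marked points have mean zero and are independent across cubes. Within a cube they are exchangeable and sum to zero. For $s\ge2$ and $z_j=e^{i\omega^\top X_j}$, this gives
$$\mathbb E\Big|\sum_jq_jz_j\Big|^2=\frac s{s-1}\,\mathbb Eq_1^2\ \min_{z\in\mathbb C}\sum_j|z_j-z|^2\le2s\min(1,d\ell^2|\omega|^2).$$
For $s\le1$ the weights vanish. Sum over the cubes, let $\tilde\alpha$ be the conditional mean of the weights given the sample, and apply Jensen's inequality. ∎

**Lemma S4.** *Under an admissible tuning, for every measurable $S$ and $y=\pm1$,*
$$\frac1n\sum_i\alpha_i\,\mathbb I(X_i\in S,Y_i=y)\to\mathbb E[\min(\eta,1-\eta);S]$$
*in probability. Consequently,*
$$\frac1n\#\{i:X_i\in S,\ f_n(X_i)\ge1\}\ \ge\ \frac1n\sum_{X_i\in S,\,Y_i=1}(1-\alpha_i)\ \to\ \mathbb E[(2\eta-1)_+;S],\tag{S5}$$
*and likewise with the two labels exchanged.*

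**Proof of Lemma S4.** Comparison with the zero function gives $\|f_n^0\|^2\le2nC$. If $\hat v$ is bounded with compact support, then $\|v\|^2=O(\sigma_n^{-d})$. Hence
$$\frac1n\sum_i\alpha_iY_iv(X_i)=\frac{\langle f^0_n,v\rangle}{nC}=O\big((nC\sigma_n^d)^{-1/2}\big).$$
Such $v$ are dense in $L^1(\mathbb P_X)$. So for any $S$, the averages for $y=1$ and $y=-1$ differ by $o_P(1)$. Split $S$ according to the sign of $2\eta-1$, and use $\alpha_i\le1$ for the less likely label. This shows that each average is at most its claimed limit plus $o_P(1)$.

On the other hand, $\sum_i\alpha_i\ge D(\alpha)\ge D(\tilde\alpha)$. Lemma S3 with $\ell=Kn^{-1/d}$ and $K\ge1$ gives
$$\frac1n\,\mathbb E\Big|\sum_i\alpha_i^\circ-D(\tilde\alpha)\Big|\le cK^{-d/2}+dK^2\,C\,m(n^{-1/d}).$$
Letting $n\to\infty$ and then $K\to\infty$ yields $n^{-1}\sum_i\alpha_i\ge2\,\mathbb E\min(\eta,1-\eta)-o_P(1)$. Together with the upper bounds for $S$ and its complement, this proves the limit. Relation (S5) follows from (S2). ∎

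For the last lemma, fix a real Schwartz function $G$ such that $\hat G$ is a symmetric probability density supported in the unit ball. Add an independent pair $(X,Y)$ to the sample, refit with the same kernel and cost, and let $a$ be the dual variable of the new point.

**Lemma S5.** *Let $0<W<V$ and $\Xi=\sum_{j\le n}|G(W(X_j-X))|$. On the event $\{Y=1,\ a>\Xi\}$,*
$$1-f_n(X)\ge C(1-W/V)^{d-1}\tau(V)\,(a-\Xi)^2 .$$
*Under an admissible tuning, $\liminf_n\mathbb E[a\mid X\in S,Y=1]\ge\inf_S\nu$ for every $S\subseteq\{\eta>1/2\}$ of positive probability.*

**Proof of Lemma S5.** Let $f'$ and $\alpha'$ be the refitted score and dual variables. Let $\Delta\in\mathcal H$ be the difference $f'-f_n$ without the offsets. When offsets are present, the coefficients of $\Delta$ sum to zero. So in either case,
$$\|\Delta\|^2=Ca\,(f'-f_n)(X)+C\sum_{j\le n}(\alpha_j'-\alpha_j)Y_j\,(f'-f_n)(X_j).$$
By (S2), every term of the sum is nonpositive, and $f'(X)\le1$. Since $0<a\le1$, we get $\|\Delta\|^2\le C(1-f_n(X))$.

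Let $v_0$ have Fourier transform $\varphi(|\omega|+W)$, and put $v(x)=v_0(x)G(Wx)$. Monotonicity of $\varphi$ gives $0\le\hat v(\omega)\le\varphi(|\omega|)$. With
$$T=v(0)=\int\varphi(|\omega|+W)\,d\omega\ge(1-W/V)^{d-1}\tau(V),$$
it follows that $\|v\|^2\le T$ and $|v(x)|\le T|G(Wx)|$. Since $|\alpha_j'-\alpha_j|\le1$, we have $\langle\Delta,v(\cdot-X)\rangle\ge CT(a-\Xi)$. Thus $\|\Delta\|^2\ge C^2T(a-\Xi)^2$, which proves the first claim.

By exchangeability and Lemma S4, $\mathbb E[a\mid X\in S,Y=1]\to\mathbb E[1-\eta;S]/\mathbb E[\eta;S]$. This proves the second claim. ∎

## B Proofs

**Proof of Theorem 1.** For a rough kernel, Karamata's theorem gives
$$m(r)=\int_0^1\tau(\sqrt t/r)\,dt\sim\tau(1/r)\qquad(r\to0).\tag{S6}$$
Let $M_n\to\infty$ so slowly that (2) holds with $h_n=M_n^{-1/3}$. By (S6), the cost $C_n=h_n/\tau(n^{1/d})$ is admissible. Theorem 2 now shows that (i) implies (ii). Clearly (ii) implies (iii), and Theorem 3 shows that (iii) implies (i). ∎

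**Proof of Theorem 2.** Write $h=h_n$, $M=M_n$ and $\tau_*=\tau(n^{1/d})$. By (S1) and slow variation, $n\varphi(\theta n^{1/d})=o(\tau_*)$ for every fixed $\theta>0$. We can therefore choose $N=o(n^{1/d})$ with
$$N\ge n^{1/d}/\min(M,\log n),\qquad n\varphi(N)=o(\tau_*).$$
Then $C\tau(N)\sim h$ and $C\Gamma=o(h)$. Condition (2) gives $nh^2\to\infty$, and also $M<N$ eventually. With $L=\lceil2eRN\rceil$ we have $L^d=o(n)$. We also have $\bar\zeta=o(h)$, because $\tau_*\ge1/n$ eventually.

Split $Q=Q_\le+Q_>$ at frequency $N$. By (S3), uniformly over $a\in[0,1]^n$,
$$CQ_>(a)=h\sum_ia_i^2+o_P(nh).\tag{S7}$$
We bound $D(\alpha)$ from both sides in order to show that $\alpha$ is close to $\alpha^\circ$.

*Lower bound.* Apply Lemma S3 with $\ell=Mn^{-1/d}$. Then $\mathbb E\sum_i(\alpha_i^\circ-\tilde\alpha_i)\le cnM^{-d/2}=o(nh)$. Since $N\ell\ge1$, relations (S6) and (2) give
$$\mathbb EQ_\le(\tilde\alpha)\le2n\big(m(\sqrt d\,\ell)-\tau(N)\big)=o(n\tau_*).$$
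Using (S7) and $\tilde\alpha\le\alpha^\circ$, we obtain
$$D(\alpha)\ge D(\tilde\alpha)\ge\sum_i\Big(\alpha_i^\circ-\frac h2(\alpha_i^\circ)^2\Big)-o_P(nh).\tag{S8}$$

*Upper bound.* For $\delta\in(0,1)$, let
$$f^*=\mathrm{Sign}(2\eta-1)\,\min(1,|2\eta-1|/\delta)\,(1-h\nu).$$
Suppose first that $\eta$ is Lipschitz, and take $\delta=M^{-1/2}=o(h)$. Extend $f^*$ from the support of $X$ to an $O(1/\delta)$-Lipschitz function that is bounded by one and vanishes outside $\mathbb B$. Let $f^\circ$ be its convolution with $M^d\phi(M\,\cdot)$, where $\phi$ is a fixed real Schwartz function with integral one and spectrum in the unit ball. Then
$$\mathbb E_X|f^\circ-f^*|=o(h),\qquad \|f^\circ\|^2\le c/\varphi(M)=o(nhC).\tag{S9}$$
The first bound holds because the error is $O(1/(\delta M))$, and the second follows from (2) and $C\ge h$. If instead $h$ is constant and $\eta$ is arbitrary, keep $\delta$ fixed and extend $f^*$ by zero. Then (S9) still holds, since the convolutions converge in $L^1$.

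Because $f^\circ$ has spectrum in $\{|\omega|\le N\}$,
$$\frac C2Q_\le(\alpha)\ge\sum_i\alpha_iY_if^\circ(X_i)-\frac{\|f^\circ\|^2}{2C}.$$
Together with (S7) and (S9), this yields
$$D(\alpha)\le\sum_iF_i(\alpha_i)+o_P(nh),\qquad F_i(t)=t\big(1-Y_if^*(X_i)\big)-\frac h2t^2.\tag{S10}$$

We claim that $F_i'(\alpha_i^\circ)(\alpha_i-\alpha_i^\circ)\le2\delta$. There are three cases.

- If $Y_i$ is the less likely label, then $\alpha_i^\circ=1$ and $F_i'(1)\ge0$.
- If $Y_i$ is the more likely label and $|2\eta(X_i)-1|\ge\delta$, then $F_i'(\alpha_i^\circ)=0$.
- Otherwise, $F_i'(\alpha_i^\circ)\in[0,1]$ and $\alpha_i^\circ\ge1-2\delta$.

Expanding $F_i$ around $\alpha_i^\circ$ and comparing (S8) with (S10), we get
$$\frac h2\sum_i(\alpha_i-\alpha_i^\circ)^2\le2\delta n-\sum_i\alpha_i^\circ Y_if^*(X_i)+o_P(nh).$$
The sum on the right has independent, bounded, centered terms, so it is $O_P(\sqrt n)=o_P(nh)$. Letting $\delta\downarrow0$ in the case of constant $h$, we conclude that
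$$\frac1n\sum_i|\alpha_i-\alpha_i^\circ|=o_P(1).\tag{S11}$$

*Passage to a test point.* The conditions (S2) say that $\alpha_i=a_h(Y_if_n(X_i)-h\alpha_i)$. By Lemma S2, the argument of $a_h$ differs from $Y_ig(X_i)$ by $o_P(h)$ on average over $i$. Since $a_h$ is $1/h$-Lipschitz, (S11) gives
$$\frac1n\sum_i|a_h(Y_ig(X_i))-\alpha_i^\circ|=o_P(1).$$
Now write
$$|a_h(yg(x))-\alpha^\circ(x,y)|=\int_0^1\big|\mathbb I(yg(x)<1-ht)-\mathbb I(\alpha^\circ(x,y)>t)\big|\,dt,$$
and apply (VC) for each $t$. Since $\mathbb E\,\mathbb E_X|f_n-g|=o(h)$, we obtain, for an independent pair $(X,Y)$,
$$\mathbb E\,|a_h(Yf_n(X))-\alpha^\circ(X,Y)|\to0.\tag{S12}$$

Restricting (S12) to the more likely label, and using $0<\nu(X)<1$ almost surely, gives (3). Next, $a_h(t)+a_h(-t)\ge1$, so
$$|\pi_h(f_n)-\eta|\le|\eta\,a_h(f_n)-(1-\eta)\,a_h(-f_n)|.$$
The right side tends to zero in mean, by (S12) and $\mathbb E[Y\alpha^\circ\mid X]=0$.

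Finally, the distribution function of $\eta(X)$ is uniformly continuous. Hence the $\mathbb P_X$-measure of $\{\pi_h(f_n)>w\}\triangle\{\eta>w\}$ tends to zero in probability, uniformly in $w$. This is ROC consistency. ∎

**Proof of Theorem 3.** We first prove the following claim. For each $\kappa\in(0,1)$ there are $\theta,\epsilon>0$ such that, for each $K\ge1$, one distribution gives the stated failure along any subsequence on which some $N\in[\theta n^{1/d}/2,\ \theta n^{1/d}]$ satisfies
$$\tau(N)\le(1-\kappa)\,\tau(N/K),\qquad \tau(N/2)-\tau(N)\le\epsilon\,\tau(N/K).\tag{S13}$$

*The distribution.* Let $\gamma=\kappa/500$. Fix three unit cubes $S_+,S_-,S_0$ at mutual distance at least one. Let $X$ be uniform on each, with masses $\beta$, $(1-\beta)/2$ and $(1-\beta)/2$. The number $\beta\le1/2$ will be chosen last. Let $\eta$ be affine and nonconstant on each cube, with $\eta>1/2$ on $S_+\cup S_-$ and
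$$\nu\in[1-4\gamma,1-3\gamma]\text{ on }S_+,\qquad \nu\in[1-2\gamma,1-\gamma]\text{ on }S_-,\qquad \eta\in[1/4,1/3]\text{ on }S_0 .$$
Some $w$ then lies strictly above the values of $\eta$ on $S_-$ and strictly below those on $S_+$. Put $h=C\tau(N/K)$, which tends to zero.

*Scores on the dense cube $S_-$.* Let $\delta=\gamma/100$ and $t=\kappa h/8$. We choose constants in the following order. None depends on $K$ or $\beta$, since $p_X\le1$.

1. Choose $\theta_1$ so that, with $L=\lceil\theta_1n^{1/d}\rceil$, the bound in (VC) is eventually at most $\delta/20$.
2. Choose $\rho$ so that the bound in (Remez) is at most $\delta$.
3. Put $\theta=\rho\theta_1/(2eR)$. Then $\bar\zeta\le Cn2^{-L}\rho^L=o(\rho^L)$.
4. Choose $\epsilon\le1/2$ so that $C\Gamma\le\delta t/20$. This is possible because (S1) and (S13) give $\mu\le c\,\theta^{-d}\epsilon\,\tau(N/K)$.

By Lemma S2 and Markov's inequality, the following hold together with probability at least $0.85$: the deviation in (VC) is at most $\delta$; $\mathbb P_X(|u|>t)\le\delta$; and $|u(X_i)|\le(1-\kappa)h+t$ for all but $\delta n$ indices.

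By (S5), with probability tending to one, at least $n/13$ training points in $S_0$ have $f_n\le-1$, and at least $\gamma n/9$ training points in $S_-$ have $f_n\ge1$. The first count implies $\sup_{\mathbb B}|g-1|\ge1$, so (Remez) applies. The second count then yields a subset of $S_-$, of measure at least $\gamma/9-4\delta\ge\gamma/20$, on which
$$g\ge1-(1-\kappa)h-t-\bar\zeta,\qquad |u|\le t,\qquad |g-1|>\rho^L .$$
At a point of this set with $g>1+\rho^L$, we have $f_n\ge1-t$. If the set has a point with $g<1-\rho^L$, then $\rho^L\le h+\bar\zeta$, so $\bar\zeta=o(h)$. At such a point, $f_n\ge1-(1-\kappa)h-2t-2\bar\zeta$. Thus, with probability at least $0.85-o(1)$,
$$\mathbb P_X\big(S_-\cap\{f_n>1-(1-\kappa/2)h\}\big)\ge\gamma/20.\tag{S14}$$

*Scores on the sparse cube $S_+$.* Apply Lemma S5 with $V=N/K$ and $W=\gamma V/d$, conditionally on $X\in S_+$ and $Y=1$. Since $G$ decays rapidly,
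$$\mathbb E\,\Xi\le\beta\,nW^{-d}\|G\|_{L^1}+o(1).$$
Here $nW^{-d}\le(2dK/(\gamma\theta))^d$, so we can choose $\beta$ to make the first term at most $\gamma$. Then $\mathbb E(1-a+\Xi)\le6\gamma$ eventually. By Markov's inequality, with conditional probability at least $0.9$,
$$1-f_n(X)\ge(1-\gamma)(1-60\gamma)^2h\ge(1-\kappa/4)h .$$
A second application of Markov's inequality shows that, with probability at least $0.8$ over the sample,
$$\mathbb P_X\big(S_+\cap\{f_n\le1-(1-\kappa/4)h\}\big)\ge\beta/4.\tag{S15}$$
Eventually (S14) and (S15) hold together with probability at least $1/2$. Lemma S1 proves the claim.

*Verification of (S13).* Let $\sigma_n=1$. If $k$ is not rough, there are $\kappa\in(0,1)$ and arbitrarily large $N_0$ with $\tau(2N_0)\le(1-\kappa)\tau(N_0)$. Let $J=\lceil1/\epsilon\rceil$ and $K=2^J$. The differences $\tau(N/2)-\tau(N)$ for $N=2N_0,4N_0,\dots,2^JN_0$ sum to at most $\tau(N_0)$. So one of these $N$ satisfies (S13), and we take $n=\lceil(N/\theta)^d\rceil$.

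For the last statement of the theorem, take $\kappa=1/2$. Choose $K$ so that the unscaled kernel satisfies $\tau(N/2)\le\epsilon\tau(N/K)$ for all large $N$. Since $\sigma_nn^{1/d}\to\infty$, (S13) holds for all large $n$ with $N=\theta n^{1/d}$. ∎

**Proof of Theorem 4.** Choose integers $L\ge\log n$ with $L=o(n^{1/d})$ and $\Lambda=(L\sigma_n^2)^{1/3}\to\infty$. Let $N=L/\Lambda$. Then $\sigma_n^2N^2=L\Lambda$, so $\tau(N)\le2d\,e^{-L\Lambda/(2d)}$. In Lemma S2 we have $|u|\le Cn\tau(N)$. Therefore
$$\sup_{\mathbb B}|f_n-g|\le Cn\big(\tau(N)+(eR/\Lambda)^L\big)=o(\rho^L)\quad\text{for every }\rho>0 .$$

By (S5), with probability tending to one, some training point has $f_n\le-1$. So (Remez) and (VC) show that $\{|g-1|\le\rho^L\}$ has true and empirical measure at most $c\rho+o_P(1)$. Outside this set, $f_n-1$ and $g-1$ have the same strict sign. By (S2), a positive training point outside it has $1-\alpha_i=\mathbb I(g(X_i)>1)$. Apply (VC) and (S5), and let $\rho\downarrow0$. This gives
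$$\mathbb E_X[\eta\,\mathbb I(f_n>1);S]\to\mathbb E[(2\eta-1)_+;S]$$
in probability, for every $S$. Since $\eta>0$ almost surely, approximating $\mathbb I_S/\eta$ by simple functions in $L^1(\eta\,d\mathbb P_X)$ gives (4).

Choose $w$ and $\epsilon$ so that the sets $\{1/2+\epsilon\le\eta\le w-\epsilon\}$ and $\{w+\epsilon\le\eta\le1-\epsilon\}$ both have positive probability. By (4), $f_n>1$ on a nonvanishing part of the first set, and $f_n\le1$ on a nonvanishing part of the second. Lemma S1 gives inconsistency.

Now let the parameters depend on the data. Every bound above, and every bound in the proof of Lemma S4, holds pathwise or uniformly in the parameters, except the one on $Q(\tilde\alpha)$. For that bound, note that the Gaussian spectral densities satisfy $\sup_{\sigma\ge\sigma_n}\varphi_\sigma\le2^d\sum_{j\ge0}\varphi_{2^j\sigma_n}$. With $\ell=Kn^{-1/d}$, Lemma S3 then gives $\mathbb E\sup_\sigma Q(\tilde\alpha)\le cn\ell^2/\sigma_n^2=o(n)$. This suffices because $C$ is bounded. ∎

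**Proof of Theorem 5.** Exchanging the labels if necessary, assume that $\mathbb P(\eta>1/2)>0$. Choose $w$ and $\epsilon$ so that
$$S_+=\{w+\epsilon\le\eta\le1-\epsilon\},\qquad S_-=\{1/2+\epsilon\le\eta\le w-\epsilon,\ p_X\ge\epsilon\}$$
both have positive probability. Let $\tau_*=\tau(n^{1/d})$ and $h=C\tau_*$. The assumption implies that $\tau_*\ge n^{-O(1)}$, and that $\tau(\theta n^{1/d})\asymp\tau_*$ for every fixed $\theta$.

*Low scores on $S_+$.* Apply Lemma S5 with $W=Kn^{1/d}$ and $V=2W$, conditionally on $X\in S_+$ and $Y=1$. For large $K$ we have $\mathbb E\,\Xi\le\epsilon/4$. Hence $\mathbb E(a-\Xi)\ge\epsilon/2$ eventually, and $a-\Xi\ge\epsilon/4$ with probability at least $\epsilon/4$. So there is $\kappa\in(0,1)$ such that, for large $n$ and with probability at least $\kappa$,
$$\mathbb P_X(S_+\cap\{f_n\le1-\kappa h\})\ge\kappa.\tag{S16}$$

*Scores near training points.* Let $I$ be a uniformly random index, and let $\xi$ be uniform on the centered ball of radius $sn^{-1/d}$. Put
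$$\mathcal E=\{f_n(X_I)\ge1,\ f_n(X_I+\xi)\le1-\kappa h\}.$$
We show that
$$\lim_{s\downarrow0}\limsup_n\mathbb P(\mathcal E)=0.\tag{S17}$$

Fix $\theta\in(0,1)$. Apply Lemma S2 with $L=\lceil\theta n^{1/d}\rceil$ and $N=L/(2eR)$. Then $\bar\zeta=o(h)$ and $\mathbb E|u(X_I)|=O(h)$. So for some $M\ge1$, we have $|u(X_I)|\le Mh$ except with probability $\theta$.

Let $N'=n^{1/d}/\sqrt s$, with $s$ small enough that $N'>N$. At frequencies below $N'$ we have $|e^{i\omega^\top\xi}-1|\le\sqrt s$. Therefore $\|u(\cdot+\xi)-u\|\le C(\sqrt s\,J_N+2J_{N'})$, and
$$\frac1n\sum_i|u(X_i+\xi)-u(X_i)|\le\frac Cn\,J_N\big(\sqrt s\,J_N+2J_{N'}\big).$$
By (S1) and Lemma S2, $\mathbb EJ_N=O(\sqrt{n\tau_*})$ and $\mathbb EJ_{N'}\le c\sqrt{n\tau(N'/2)}$. The assumption on $\tau$ gives $\limsup_n\tau(N'/2)/\tau_*\to0$ as $s\downarrow0$. Hence $|u(X_I+\xi)-u(X_I)|\le\kappa h/4$, except with a probability that vanishes in the double limit.

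Outside these two exceptional events, $\mathcal E$ implies that $x=X_I$ satisfies
$$g(x)\ge1-(M+1)h,\qquad g(x+\xi)\le1+(M+1)h,\qquad g(x)-g(x+\xi)\ge\kappa h/2.\tag{S18}$$
Take a grid of $O(M/\kappa)$ levels, with spacing $\kappa h/2$, that covers $[1-(M+2)h,\ 1+(M+2)h]$. Under (S18), $g$ is nonconstant on the segment from $x$ to $x+\xi$ and attains one of these levels on it. On any line where $g$ is nonconstant, it attains each level at most $L$ times. By Fubini's theorem, the set (S18) has $\mathbb P_X$-measure $O(ML|\xi|/\kappa)=O(Ms/\kappa)$. By (VC), applied for each $\xi$, its expected empirical measure exceeds this by $O(\theta^{d/2})$. The double limit in (S17) is thus at most $\theta+O(\theta^{d/2})$. Since $\theta$ is arbitrary, (S17) follows.

*High scores on $S_-$.* Let $\kappa'=\mathbb E[2\eta-1;S_-]>0$. By (S5), at least a fraction $\kappa'-o_P(1)$ of the indices have $X_i\in S_-$ and $f_n(X_i)\ge1$. Among these, discard a pair $(i,\xi)$ if $\mathcal E$ occurs, if $X_i+\xi\notin S_-$, or if another training point lies within $2sn^{-1/d}$ of $X_i$. By continuity of translation in $L^1$, the expected discarded fraction is at most $\mathbb P(\mathcal E)+o(1)+O(s^d)$.

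By (S17) and Markov's inequality, we can fix $s$ so that, for large $n$, at least a fraction $\kappa'/2$ of all pairs remains with probability at least $1-\kappa/2$. The balls around the remaining training points are disjoint, and each has volume $cs^d/n$. Since $p_X\ge\epsilon$ on $S_-$,
$$\mathbb P_X(S_-\cap\{f_n>1-\kappa h\})\ge c\,\epsilon\kappa's^d/2 .$$
This and (S16) hold together with probability at least $\kappa/2$. Lemma S1 completes the proof. ∎

## References

S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *JMLR*, 2014.

P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

P. L. Bartlett and A. Tewari. Sparseness vs estimating conditional probabilities: some asymptotic results. *JMLR*, 2007.

N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

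Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 1973.

N. Cristianini and J. Shawe-Taylor. *An Introduction to Support Vector Machines*. Cambridge University Press, 2000.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

D. Fraiman and R. Fraiman. Imbalanced classification under capacity constraints. arXiv:2605.03289, 2026.

M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

D. Hsu, V. Muthukumar and J. Xu. On the proliferation of support vectors in high dimensions. *AISTATS*, 2021.

Y. Lin. Support vector machines and the Bayes rule in classification. *Data Mining and Knowledge Discovery*, 2002.

R. Liu and Y. Zhu. On the consistent estimation of optimal Receiver Operating Characteristic (ROC) curve. *NeurIPS*, 2022.

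M. Opper and O. Winther. Gaussian processes and SVM: mean field and leave-one-out. In *Advances in Large Margin Classifiers*, 2000.

J. Platt. Probabilistic outputs for support vector machines and comparisons to regularized likelihood methods. In *Advances in Large Margin Classifiers*, 1999.

A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

R. Schilling, R. Song and Z. Vondraček. *Bernstein Functions*, second edition. De Gruyter, 2012.

I. Steinwart. Sparseness of support vector machines. *JMLR*, 2003a.

I. Steinwart. Sparseness of support vector machines: some asymptotically sharp bounds. *NIPS*, 2003b.

V. Vapnik and O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation*, 2000.

J. Wang, X. Shen and Y. Liu. Probability estimation for large-margin classifiers. *Biometrika*, 2008.

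B. Zadrozny and C. Elkan. Transforming classifier scores into accurate multiclass probability estimates. *KDD*, 2002.
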